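# Tunneling Law for a Stochastic Method in Unconstrained Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the stochastic method of Schäffler, Schultz, and Weinzierl needs to find a Pareto-optimal solution when its noise level $\epsilon$ is small and its drift points inward far from the origin. For any number of real-analytic objectives, the worst-case expected time is either at most $\exp(C/\epsilon)$ or at least $\exp(c/\epsilon^2)$. The first case holds for all Pareto-optimal solutions if the Pareto-critical set is connected, even when the Pareto set is not. For two generic smooth objectives, we compute the exact coefficient of $1/\epsilon$. Under accessibility conditions on such a pair, we also obtain the large deviations of the invariant measure and the critical noise level for a run of given length. An explicit example is given.

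**Key Words.** Vector optimization problems, stochastic differential equations, hitting times, metastability, large deviations, Agmon distance.

## 1. Introduction

Consider the problem

$$\text{(VOP)}\quad \min_{x\in\mathbb R^n} f(x),\qquad f\in C^2(\mathbb R^n,\mathbb R^m),\quad m\ge 2.$$

Vectors in $\mathbb R^m$ are compared componentwise.

**Definition 1.1.** A point $\bar x$ is Pareto-optimal if $f(x)\le f(\bar x)$ implies $f(x)=f(\bar x)$. Let $q(x)$ be the element of least Euclidean norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. The set $\Sigma=\{q=0\}$ is the critical set. It contains all Pareto-optimal solutions.

Schäffler, Schultz, and Weinzierl (Ref. 1) proposed to find all Pareto-optimal solutions along a single path of

$$\text{(SDE)}\quad dX_t=-q(X_t)\,dt+\epsilon\,dB_t .$$

Let $s_{\bar x,p}$ be the hitting time of the closed ball $S(\bar x,p)$ with center $\bar x$ and radius $p$. They showed that $s_{\bar x,p}$ has finite expectation and that $X_t$ converges in law. In an example, they observed a path moving between disconnected parts of the Pareto set. Three questions remained: how long this takes, where the limit law puts its mass, and how $\epsilon$ should be chosen.

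For one objective, the answers are classical (Refs. 2–3). Leaving a potential well takes the Arrhenius time $\exp(c/\epsilon^2)$, so a run of length $t$ needs $\epsilon$ of order $(\log t)^{-1/2}$. We show that several objectives produce another time scale. The set $\Sigma$ is now a continuum of equilibria. A path can travel along its unstable parts, with a probability that has the form of a semiclassical tunneling amplitude. Under the inward condition of Ref. 1, we prove the following results.

(i) For smooth $f$ and any $m$, a curve $\gamma$ of regular critical points is followed with probability $\exp(-\mathcal A(\gamma)/\epsilon)$ to leading exponential order. The length $\mathcal A$ is explicit (Theorem 3.1).

(ii) For real-analytic $f$ and any $m$, with no nondegeneracy assumption, the worst-case expectation of $s_{\bar x,p}$ for small $p$ is either at most $\exp(C/\epsilon)$ or at least $\exp(c/\epsilon^2)$. A finite graph decides which case occurs. If $\Sigma$ is connected, the whole Pareto set is covered in expected time at most $\exp(C/\epsilon)$ (Theorem 4.1).

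(iii) For two generic smooth objectives, we find the exact coefficient of $1/\epsilon$. If some stable branch of $\Sigma$ is accessible from all others, we also find the large deviations of the limit law (Theorem 4.2). If all Pareto-optimal solutions are accessible in this sense, the critical noise level for a run of length $t$ is $\Theta/\log t$, with an explicit $\Theta\geq0$ (Corollary 4.1).

Work after Ref. 1 has combined (SDE) with line searches (Ref. 4), studied the noiseless flow (Ref. 5), or used interacting particles instead (Refs. 6–7). We know of no published asymptotics for the hitting times of (SDE). Svaiter (Ref. 8) showed that $q$ is in general only $1/2$-Hölder, contrary to the Lipschitz claim in Ref. 1. We therefore never use uniqueness for the noiseless flow.

The second case of (ii) is of the kind treated by Freidlin and Wentzell (Ref. 2). In the first case, their action vanishes and gives only $\exp(o(\epsilon^{-2}))$. Katzenberger's theorem (Ref. 9) concerns attracting manifolds of equilibria. The closest work is that of Bouchet and Touchette (Ref. 10). They found the scale $1/\epsilon$ and the square-root form of the rate, by formal asymptotics and numerics, in a planar model with a line of equilibria. They predicted similar behavior for other connected sets of equilibria, and we prove it for (SDE). Our escape estimate is related to Ref. 11 and uses the volume argument of Ref. 12. The forest formulas in Section 4 follow Ref. 2, and $\mathcal A$ is an analog of the Agmon metric (Ref. 13).

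Section 2 describes the curves which a path can follow. Section 3 estimates the probability of following them. Section 4 contains the global results, and Section 5 an example.

## 2. Routes of Dominated and Critical Points

The following condition is implied by Assumption A of Ref. 1. It is in force throughout the paper.

**Assumption A.** There is $r>0$ such that $x^\top q(x)\ge1/2$ whenever $|x|\ge r$.

Fix any $R>r$, and put $K=S(0,R)$ and $K'=S(0,R+1)$. Let $L$ be a Lipschitz constant for all gradients on $K'$. The letters $c,C$ denote positive constants independent of $\epsilon$. The set $\Sigma$ is compact and lies in $\{|x|<r\}$. No solution of

$$\text{(IVPV)}\quad \dot x=-q(x)$$

leaves a ball $S(0,\rho)$ with $\rho\ge r$. On $K'$, we have (cf. Ref. 8)

$$\nabla f_i(x)^\top q(x)\ge |q(x)|^2,\tag{1a}$$

$$\big||q(x)|-|q(y)|\big|\le L|x-y|,\tag{1b}$$

$$|q(x)-q(y)|^2\le L|x-y|\,(|q(x)|+|q(y)|).\tag{1c}$$

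Indeed, $q(x)^\top(v-q(x))\ge0$ for every $v$ in the convex hull at $x$, and this hull contains a point within $L|x-y|$ of $q(y)$. This gives (1a), (1b), and $q(x)^\top(q(x)-q(y))\le L|x-y||q(x)|$. Adding the symmetric inequality gives (1c).

By (1b), $|q|$ changes along a solution by at most a factor $e^{Lt}$ in time $t$. Thus a solution which meets $\Sigma$ is constant. Along every other solution, all objectives decrease strictly.

Put $h=(f_1-f_m,\dots,f_{m-1}-f_m)$, and let $\Pi(x)$ be the orthogonal projector onto $\ker Dh(x)$. Suppose that $Df(z)$ has rank $m-1$ at $z\in\Sigma$. Then the convex weights with $\sum\lambda_i\nabla f_i(z)=0$ are unique, and $\ker Dh(z)=\ker Df(z)$. Let $H=\sum\lambda_i\nabla^2f_i(z)$, and let $\hat H$ be the symmetric operator $\Pi H$ on $\ker Dh(z)$.

**Definition 2.1.** The escape rate $\Lambda(z)$ is the sum of the absolute values of the negative eigenvalues of $\hat H$. The tunneling length of a curve $\gamma$ of such points is

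$$\mathcal A(\gamma)=\int\sqrt{2\Lambda(\gamma)}\;|(I-\Pi(\gamma))\gamma'|\,ds .$$

The point $z$ is regular if $f$ is $C^\infty$ near $z$, all $\lambda_i$ are positive, and $\hat H$ is nonsingular.

If all $\lambda_i$ are positive, then near $z$ the vector $q$ is the least-norm point of the affine hull of the gradients. Hence,

$$q=\Pi\nabla f_1,\qquad Dh\;q=0,\qquad Dq(z)=\Pi H.\tag{2}$$

At a regular point, $\mathbb R^n=\ker Dh(z)\oplus\ker Dq(z)$. So $Dq(z)$ is diagonalizable, and its nonzero eigenvalues are those of $\hat H$. Tangent vectors to $\Sigma$ lie in $\ker Dq(z)$.

**Assumption B.** We have $m=2$, $n\ge2$, $f\in C^\infty$, and:

(i) on $\Sigma$, $\nabla h\ne0$ and the matrix $(H,\nabla h)$ has rank $n$;

(ii) $H$ and $\hat H$ are nonsingular at the end points, that is, where $\lambda_1\in\{0,1\}$;

(iii) $\hat H$ is singular only at finitely many turning points. At each of them, the restriction of $f_1$ to the level set of $h$ equals $\text{const}+y_1^3\pm y_2^2\pm\dots\pm y_{n-1}^2$ in suitable local coordinates.

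These conditions are generic in the Whitney $C^\infty$ topology, by jet transversality. The turning points are cusp points of the map $f$ (Refs. 14–15).

**Lemma 2.1.** Under Assumption B, the following statements hold.

(i) $\Sigma$ is a compact smooth curve, possibly disconnected. Removing its end points and turning points leaves finitely many open arcs of regular points, called branches. On each branch, $h$ is a coordinate. Distinct points in the closure of a branch have incomparable values of $f$.

(ii) $|q(x)|\ge c\operatorname{dist}(x,\Sigma)$ on $K'$.

(iii) If $\hat H(z)$ is not positive definite, there are points arbitrarily near $z$ at which both objectives are smaller.

**Proof.** The map $\Phi(x,\lambda_1)=\nabla f_2(x)+\lambda_1\nabla h(x)$ is a submersion at its zeros with $0\le\lambda_1\le1$. At an end point, $\lambda_1$ is a coordinate on the zero set. Since $\nabla h\neq0$, projection to $x$ embeds this set. At regular points, $dh\ne0$ on $\Sigma$ by the direct sum above. Along $\Sigma$, we have $df_1=\lambda_2\,dh$ and $df_2=-\lambda_1\,dh$. This proves (i).

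Near $z\in\Sigma$, we have $q(x)=\Phi(x,\alpha)$ with $\alpha\in[0,1]$ close to $\lambda_1(z)$. The implicit function theorem gives (ii); at end points, it is applied with $\alpha$ fixed. In (iii), $z$ is not a local minimizer of $f_1$ on its level set of $h$, and $f_1-f_2$ is constant on that set. □

A branch is called stable if $\hat H$ is positive definite on it. On all other branches, $\Lambda>0$.

For real-analytic $f$, the sets and maps defined from $f|_{K'}$ by first-order formulas are globally subanalytic; we call them definable. We use three standard facts.

(S1) Definable sets have finitely many components. Definable families of nonempty sets have definable selections. Definable functions of one variable are piecewise analytic and monotone (Ref. 16).

(S2) In a definable family of compact subsets of $K'$, two points of one component of a member can be joined within it by a curve of uniformly bounded length (Ref. 17).

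(S3) Let $\xi(u,w)$ be bounded and definable, for $w$ in a bounded interval and small $u>0$. There is an integer $N\geq1$ such that $\xi(t^N,w)$ extends analytically near $(0,w_0)$ for all but finitely many $w_0$ (Ref. 18).

The next lemma is auxiliary. Its first part adapts the argument of Łojasiewicz and Kurdyka (Ref. 19).

**Lemma 2.2.** Let $f$ be real-analytic or satisfy Assumption B. Every solution of (IVPV) in $K'$ has finite length. Hence it converges to a point of $\Sigma$ at each infinite end of its time interval.

**Proof.** We treat a nonconstant solution as $t\to+\infty$. The argument does not use Assumption A, so the other end follows by replacing $f$ with $-f$.

(i) Let $f$ be analytic. Normalize so that $f(x(t))\to0$, and put $g=\min_i f_i$. Let $\xi(u,w)$ be a definable choice of a minimizer of $|q|$ on

$$\{x\in K':\ g(x)=u,\ \max_if_i(x)\le w\}.$$

For $0<w<1$ and small $u>0$, this set contains a point of the solution. The limits $c_i(w)=\lim_{u\to0}f_i(\xi(u,w))$ lie in $[0,w]$. Thus, for small $w$, each $c_i$ either vanishes identically or has positive derivative.

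Choose such a $w_0$ as in (S3), put $\zeta(t,w)=\xi(t^N,w)$, and let $e=t\,\partial_t\zeta+t^{1/2}\partial_w\zeta$ at $(t,w_0)$. If $c_i'>0$, then $\nabla f_i^\top e=c_i't^{1/2}+O(t)$. Otherwise, $f_i\circ\zeta=t^ka(t,w)$ with $1\le k\le N$, and $a(0,w_0)>0$ after a small change of $w_0$. Then $\nabla f_i^\top e=t^k(ka+o(1))$.

In both cases, $\nabla f_i^\top e\ge ct^N$, so $q^\top e\geq ct^N$. Since $|e|\le Ct^{1/2}$, the solution eventually satisfies $|q|\ge c\,g^{1-\theta}$ with $\theta=1/(2N)$. By (1a), $-\frac{d}{dt}g^\theta\ge c|q|$ almost everywhere. Hence the length is finite.

(ii) Let Assumption B hold. By (1a)–(1b), $q(x(t))\to0$. The limit set is a connected subset of $\Sigma$ on which $f$ is constant. By Lemma 2.1(i), it is a single point $z$. If $z$ is a turning point, (2) shows that the solution is eventually a gradient curve on a level set of $h$. The normal form gives a Łojasiewicz inequality and hence finite length.

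Otherwise, put $w=\Pi\nabla f_1$, so that $Dw(z)=\Pi H$. The vector $q-w$ is parallel to $\nabla h$, which gives $|q-w|\le C|\dot h|$. Also, $\dot h$ is integrable, because $f_1$ and $f_2$ are monotone along the solution. Let $w_+$ and $w_-$ be the projections of $w$ onto the positive and negative eigenspaces of $\hat H(z)$. Then

$$w=w_++w_-+o(|w|),\qquad \dot w_\pm=-\hat H(z)w_\pm+o(|w|)+O(|\dot h|).$$

Eventually, the bounded function $|w_-|-|w_+|$ has derivative at least $c|w|-C|\dot h|$ almost everywhere. Therefore, $|w|$ and $|q|$ are integrable. □

**Definition 2.2.** A fall is a curve of finite length traced by a solution of (IVPV) in $K'$, together with its limit points. A slide is a rectifiable curve in $\Sigma$. A slide is regular if it is a smooth immersed curve of regular points. A route is a finite concatenation of falls and slides.

**Lemma 2.3.** Let $f$ be real-analytic or satisfy Assumption B. Let $x^\nu:[0,T_\nu]\to K'$ be solutions with $x^\nu(0)\to x$ and $x^\nu(T_\nu)\to y$. Then there is a route from $x$ to $y$. Under Assumption B, it can be chosen to consist of falls.

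**Proof.** We pass to subsequences freely. For bounded $T_\nu$, the Arzelà–Ascoli theorem suffices. Let $T_\nu\to\infty$, and let the images converge to $\Gamma$ in the Hausdorff metric. Any two values of $f$ on $\Gamma$ are comparable. Under Assumption B, $\Gamma\cap\Sigma$ is therefore finite; let $C_1,\dots,C_l$ be its points. In the analytic case, let the $C_j$ be the components of $\Sigma$.

Choose $\delta>0$ smaller than a third of the distances between the $C_j$. For large $\nu$, we have $|q|\ge c$ whenever $x^\nu$ has distance at least $\delta$ from $\bigcup C_j$. Within unit time of any such moment, $f_1$ drops by a fixed amount. So these moments, together with $0$ and $T_\nu$, lie in a fixed number of time windows of bounded length whose mutual distances tend to infinity.

After a time shift, $x^\nu$ converges locally uniformly around each window to a solution, which is a fall by Lemma 2.2. Between consecutive windows, $x^\nu$ stays within $\delta$ of a single $C_j$. Hence the end of one fall and the start of the next both lie in this $C_j$. They coincide, or can be joined by a slide by (S2). □

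A continuous path is called a $\kappa$-path if

$$\Big|X_t-X_s+\int_s^tq(X_u)\,du\Big|\le\kappa,\qquad 0\le t-s\le1 .$$

**Lemma 2.4.** For every $\delta>0$, all sufficiently small $\kappa$ have the following properties. A piece of a $\kappa$-path in $K'$ which keeps distance at least $\delta$ from $\Sigma$ is uniformly within $\delta$ of a solution in $K'$. A $\kappa$-path starting in $K$ stays in $K'$.

**Proof.** As $\kappa\to0$, such pieces have subsequences converging locally uniformly to solutions. Their durations are bounded, since by (1a) no solution in $K'$ stays away from $\Sigma$ forever. This proves the first claim. Applied with small $\delta$ to a piece leading from $\partial K$ to $\partial K'$ outside $K$, it contradicts Assumption A. □

## 3. Tunneling along Routes

Let $n\epsilon^2\le1/2$. The generator of (SDE), applied to $|x|^2$, is bounded above, and it is at most $-1/2$ for $|x|\ge r$. So (SDE) has a unique global solution and a unique invariant probability measure $\pi_\epsilon$ (Refs. 20–21). Writing $\tau_F$ for the hitting time of $F$, we have

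$$\mathbb E_x|X_t|^2\le|x|^2+Ct,\qquad \mathbb E_x\tau_K\le2|x|^2 .\tag{3}$$

For fixed $\kappa$, Gaussian tail bounds give

$$\mathbb P_x(X|_{[0,t]}\text{ is not a $\kappa$-path})\le C(1+t)e^{-c/\epsilon^2}.\tag{4}$$

**Lemma 3.1.** Let $\gamma$ be a curve in $K$ consisting of a fixed number of pieces, with the following types and prices:

(a) a curve of length at most $\ell$ in $\{|q|\le C_0\epsilon\}$, possibly depending on $\epsilon$, has price $C_1\ell$, where $C_1=C_1(n,L,C_0)$;

(b) a fall has price $0$;

(c) a regular slide has its tunneling length as price.

Let $a$ be the total price, let $\eta>0$, and let $|x-\gamma(0)|\le C_2\epsilon$. For small $\epsilon$, there is a parametrization $\phi:[0,T]\to K$ of $\gamma$, with $T=O(1/\epsilon)$, such that

$$\mathbb P_x\Big(\sup_{t\le T}|X_t-\phi_t|<\epsilon^{1/4}\Big)\ge e^{-(a+\eta)/\epsilon}.$$

The estimate is uniform in $x$ and in the pieces of type (a).

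**Proof.** We construct $Y=\phi+\epsilon Z$ with $Y_0=x$, where $Z$ solves a linear equation. Define $u$ by

$$dY=(-q(Y)+\epsilon u)\,dt+\epsilon\,dB .$$

Let $\sigma$ be the first time at which $|Y-\phi|=\epsilon^{1/4}$. By Girsanov's theorem, the relative entropy of the stopped law of $Y$ with respect to that of $X$ is

$$\mathcal E=\tfrac12\,\mathbb E\int_0^{\sigma\wedge T}|u|^2dt .$$

By the entropy inequality, the probability in the lemma is at least $\exp(-(\mathcal E+\log2)/\mathbb P(\sigma>T))$.

We treat the pieces in order and restart the clock on each. We shall see that $\mathbb E|Z|^2$ stays bounded as $\epsilon\to0$, so we may assume this at the start of a piece.

(a) Use speed $\epsilon$ and $dZ=-Z\,dt+dB$. By (1b), $|u|\le1+C_0+(1+L)|Z|$. Also, $\mathbb E|Z_t|^2\le n/2+e^{-2t}\mathbb E|Z_0|^2$. The contribution to $\mathcal E$ is at most $C_1\ell/\epsilon+O(1)$.

(b) Use speed $|q(\phi)|+\epsilon$, so that $|\dot\phi+q(\phi)|=\epsilon$. The duration is $\int ds/(|q|+\epsilon)$, which is $o(1/\epsilon)$ by dominated convergence. The integral $\int|q(\phi)|\,dt$ is at most the length of the fall. Let $dZ=-kZ\,dt+dB$, with a constant $k\ge1$. By (1b)–(1c),

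$$|u|^2\le C\big(1+k^2|Z|^2+|Z|\,|q(\phi)|/\epsilon\big).$$

Since $\mathbb E|Z_t|^2\le n/(2k)+e^{-2kt}\mathbb E|Z_0|^2$, the contribution is at most $(Ck^{-1/2}+o(1))/\epsilon$. Choose $k$ large.

(c) Put $J=-Dq(\gamma)$. For $\alpha>0$, let $P$ be the positive definite solution of

$$J^\top P+PJ-P^2+\alpha I=0 .$$

It depends smoothly on $J$. The eigenvalues of $J-P$ are those eigenvalues of

$$\begin{pmatrix}J&-I\\-\alpha I&-J^\top\end{pmatrix}$$

which have negative real part (Ref. 22). As $\alpha\to0$, they tend to $-|\mu|$, where $\mu$ runs through the eigenvalues of $J$. Hence $\operatorname{tr}P\to2\Lambda$, uniformly along $\gamma$.

The vector $v=(I-\Pi)\gamma'$ does not vanish, so we can parametrize $\gamma$ such that $|v|^2=\operatorname{tr}P$. Put $b=-\hat H^{-1}\Pi\gamma'$; then $\gamma'-Jb=v$. With all coefficients evaluated at $s=\epsilon t$, let

$$\phi_t=\gamma(\epsilon t),\qquad Z=b+\tilde Z,\qquad d\tilde Z=(J-P)\tilde Z\,dt+dB .$$

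For small $\epsilon$, the drift of $\tilde Z^\top P\tilde Z$ is at most

$$\operatorname{tr}P-|P\tilde Z|^2-(\alpha/2)|\tilde Z|^2 .$$

Hence $\mathbb E|\tilde Z|^2$ is bounded, and $\mathbb E\int|P\tilde Z|^2dt\le\int\operatorname{tr}P\,dt+O(1)$. The same computation without noise shows that $\mathbb E\tilde Z_t$ decays exponentially. Before $\sigma$, Taylor's formula gives

$$u=v-P\tilde Z+O(\epsilon+\epsilon^{1/4}|Z|).$$

The contribution to $\mathcal E$ is therefore at most

$$\frac1{2\epsilon}\int(|v|^2+\operatorname{tr}P)\,ds+o(1/\epsilon)=\frac1\epsilon\int\sqrt{\operatorname{tr}P}\;|v|\,ds+o(1/\epsilon).$$

The last integral does not depend on the parametrization. It tends to $\mathcal A(\gamma)$ as $\alpha\to0$.

Finally, on each piece, $|Z|^2$ or $\tilde Z^\top P\tilde Z$ has drift bounded above by a constant. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\sigma\le T)\le C(1+T)\epsilon^{3/2}\to0$. □

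We turn to the matching upper bound. A function $t_\epsilon\ge1$ is called subexponential if $\epsilon\log t_\epsilon\to0$.

**Lemma 3.2.**

(i) Let $z$ be regular and $0<\beta<\sqrt{2\Lambda(z)}$. Let $g$ be a linear combination of the components of $h$ with $|\nabla g(z)|=1$. There is an open ball $U$ about $z$ such that, for small $\epsilon$ and all $x\in U$, $T\ge1$, $b>0$,

$$\mathbb P_x\big(X_t\in U\text{ for }t\le T,\ |g(X_T)-g(x)|\ge b\big)\le C\epsilon^{-2n}e^{-\beta b/\epsilon}.$$

(ii) Fix finitely many such triples $(U_j,g_j,\beta_j)$, numbers $b_j>0$, and a subexponential $t_\epsilon$. Consider the event that $[0,t_\epsilon]$ contains nonoverlapping intervals $I_j$ such that, during $I_j$, the path stays in $U_j$ and $g_j(X)$ changes by at least $b_j$. Uniformly in the starting point, its probability is at most $\exp(-(\sum\beta_jb_j-o(1))/\epsilon)$.

**Proof.**

(i) It suffices to treat an increase of $g$. Let $\eta>0$ be small, with $\beta^2/2+\eta<\Lambda(z)-2n\eta$. By (2), while the path is in $U$,

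$$g(X_T)-g(x)=\epsilon\int_0^T\nabla g^\top dB+O(\epsilon^2T).$$

Change the measure by the exponential martingale of $\beta\int\nabla g^\top dB$, stopped on leaving $U$. For small $U$ and $\epsilon$, the probability in question is at most

$$e^{-\beta b/\epsilon}\,e^{(\beta^2/2+\eta)T}\;\tilde{\mathbb P}_x(X_t\in U\text{ for }t\le T).\tag{5}$$

Under $\tilde{\mathbb P}$, the drift in $U$ is $-q+\epsilon\beta\nabla g$.

Choose linear coordinates $(y_1,y_2)$ which diagonalize $J=-Dq(z)$. Here $y_1$ belongs to the block $J_1$ of positive eigenvalues, so $\operatorname{tr}J_1=\Lambda(z)$. We may assume that the Jacobian of the drift is within $\eta$ of $J$ on $U$ in these coordinates.

Fix the Brownian path. The difference $d=(d_1,d_2)$ of two solutions staying in $U$ satisfies $|\dot d-Jd|\le\eta|d|$. So does every solution of the variational equation. For small $\eta$, the function $|d_1|^2-|d_2|^2$ has positive derivative whenever it vanishes and $d\ne0$. Thus the cone $|d_2|\le|d_1|$ is invariant.

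Consider the initial points in a slice $\{y_2=\text{const}\}$ whose solutions stay in $U$ until time $T$. On this relatively open set, the map $y_1(0)\mapsto y_1(T)$ is injective, by cone invariance. Its derivative $M_t$ satisfies $\|\dot MM^{-1}-J_1\|\le2\eta$. Hence $\det M_T\ge e^{(\Lambda(z)-2n\eta)T}$. The image is bounded, so the set has volume at most $Ce^{-(\Lambda(z)-2n\eta)T}$. Integration over the slices and the Brownian paths gives

$$\int_U\tilde{\mathbb P}_y(X_t\in U\text{ for }t\le T)\,dy\le Ce^{-(\Lambda(z)-2n\eta)T}.$$

The process $\epsilon^{-2}X_{\epsilon^2t}$ has unit noise and bounded drift until $X$ leaves $U$. Its killed density at time $1$ is therefore bounded by a constant (Ref. 23). So the killed density of $X_{\epsilon^2}$ is at most $C\epsilon^{-2n}$. By the Markov property, the last factor of (5) is at most $C\epsilon^{-2n}e^{-(\Lambda(z)-2n\eta)T}$. This proves (i).

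(ii) Fix a small $\eta>0$. Outside an event of probability $Ct_\epsilon e^{-c/\epsilon^2}$, each martingale $\epsilon\int1_{U_j}(X)\nabla g_j^\top dB$ oscillates by at most $\eta$ on every interval $[l,l+1]$ with integer $l\le t_\epsilon$. Each $I_j$ can then be shrunk to an interval with integer ends, at a loss of at most $3\eta$ in $b_j$. There are subexponentially many choices of these ends. Apply (i) and the Markov property to each choice, and let $\eta\to0$. □

**Theorem 3.1.** Let $\gamma:[0,1]\to\Sigma$ be a regular slide. Let $E_\delta$ be the event that, for some $T\le\epsilon^{-2}$ and some continuous nondecreasing surjection $s:[0,T]\to[0,1]$, we have $|X_t-\gamma(s(t))|<\delta$ on $[0,T]$. Then

$$\lim_{\delta\to0}\ \limsup_{\epsilon\to0}\ \big|\epsilon\log\mathbb P_{\gamma(0)}(E_\delta)+\mathcal A(\gamma)\big|=0 .$$

**Proof.** The lower bound follows from Lemma 3.1. For the upper bound, fix $\eta>0$. At each point of $\gamma$ with $\Lambda>0$, apply Lemma 3.2(i) with $\nabla g=v/|v|$, where $v=(I-\Pi)\gamma'$, and with $\beta$ close to $\sqrt{2\Lambda}$. Near that point, $\beta(g\circ\gamma)'$ is close to the integrand of $\mathcal A$.

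By compactness, there are finitely many nonoverlapping parameter intervals, mapped into balls $U_j$, on which $g_j\circ\gamma$ increases by $b_j$, with $\sum\beta_jb_j\ge\mathcal A(\gamma)-\eta$. For small $\delta$, the event $E_\delta$ implies the event of Lemma 3.2(ii) with $b_j-C\delta$ in place of $b_j$. Let $\epsilon$, $\delta$, and $\eta$ tend to zero in this order. □

## 4. Hitting Times and Invariant Measure

We measure the time needed to find $\bar x$ by

$$\mathcal T_\epsilon(\bar x,p)=\sup_{x\in K}\mathbb E_x\,s_{\bar x,p}.$$

The cover time $\tau^{\rm cov}_p$ is the first time by which the path has come within distance $p$ of every Pareto-optimal solution.

**Lemma 4.1.**

(i) For $0<\theta\le1$, there is $C_0$ with the following property. For small $\epsilon$, a path starting in $K$ reaches $\Sigma_\epsilon=\{x\in K':|q(x)|\le C_0\epsilon\}$ by time $\theta\epsilon^{-2}$ with probability at least $3/4$.

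(ii) Let $\tau$ be the hitting time of a closed set, or the first time of an independent Poisson clock at which $X$ lies in that set. If $\mathbb P_x(\tau\le t)\ge a>0$ for all $x\in K$, then $\mathbb E_x\tau\le C(1+t)/a$ for all $x\in K$.

**Proof.**

(i) Let $\tau$ be the minimum of $\theta\epsilon^{-2}$, the hitting time of $\Sigma_\epsilon$, and the exit time from $K'$. Itô's formula for $f_1$ and (1a) give

$$C_0^2\epsilon^2\,\mathbb E_x\tau\le\operatorname{osc}_{K'}f_1+nL/2 .$$

Choose $C_0$ large, and use Markov's inequality, Lemma 2.4, and (4).

(ii) Run the process for time $t$, wait until it is in $K$, and repeat. By (3), each trial has expected duration at most $C(1+t)$. Each succeeds with conditional probability at least $a$. □

**Theorem 4.1.** Let $f$ be real-analytic, with any number of objectives, or let Assumption B hold. Let $\bar x\in\Sigma$.

(i) If there is a route from every point of $\Sigma$ to $\bar x$, then $\mathcal T_\epsilon(\bar x,p)\le e^{C/\epsilon}$ for every $p>0$ and all sufficiently small $\epsilon$. The constant $C$ does not depend on $\bar x$ or $p$.

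(ii) Otherwise, $\mathcal T_\epsilon(\bar x,p)\ge e^{c/\epsilon^2}$ for all sufficiently small $p$ and $\epsilon$.

(iii) If $\Sigma$ is connected, then $\sup_{x\in K}\mathbb E_x\tau_p^{\rm cov}\le e^{C/\epsilon}$ for every $p>0$ and all sufficiently small $\epsilon$.

The condition in (i) is reachability in a finite directed graph. Its vertices are the components of $\Sigma$, and its edges indicate the existence of a fall.

**Proof.**

(i) By Lemma 4.1(i), the path reaches a point $y\in\Sigma_\epsilon$ by time $\epsilon^{-2}$ with probability at least $3/4$. For small $\epsilon$, we have $\Sigma_\epsilon\subset K$. Under Assumption B, $y$ is within $O(\epsilon)$ of $\Sigma$.

In the analytic case, the local minimal values of $|q|$ on $K'$ form a countable definable set, hence a finite set. So, for small $\epsilon$, every component of $\Sigma_\epsilon$ meets $\Sigma$. By (S2), $y$ is joined to $\Sigma$ by a curve of bounded length in $\Sigma_\epsilon$.

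From there, $\bar x$ is reached by a slide of bounded length, one of finitely many fixed routes between components, and another slide of bounded length. Apply Lemma 3.1, treating all slides as pieces of type (a). We obtain $\mathbb P_x(s_{\bar x,p}\le2\epsilon^{-2})\ge e^{-C/\epsilon}$ on $K$. Now use Lemma 4.1(ii).

(ii) Let $z\in\Sigma$ have no route to $\bar x$. We claim that, for small $p$ and $\kappa$, no $\kappa$-path from $z$ reaches $S(\bar x,p)$. By (4), this proves the assertion.

Suppose the claim is false. For small $\delta$, take such a path with $p=\delta$ and with $\kappa$ as in Lemma 2.4. List the components of $\Sigma$ whose closed $\delta$-neighborhoods it visits, and erase loops. This gives a sequence of distinct components, leading from that of $z$ to that of $\bar x$. For consecutive components, there is a solution which starts within $2\delta$ of the first and ends within $2\delta$ of the second.

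Along some sequence $\delta\to0$, the list is constant. Lemma 2.3, together with slides inside the components, yields a route from $z$ to $\bar x$. This is a contradiction.

(iii) Apply (i) to a finite $p/2$-net of $\Sigma$. □

For the rest of this section, Assumption B holds. The cost of a route is the total tunneling length of its slides, that is, the integral of $\sqrt{2\Lambda}\,|dh|/|\nabla h|$ over them. We also regard $\mathcal A$ as the corresponding measure on $\Sigma$.

Let $D(x,y)$ be the infimum of the costs of routes from $x$ to $y$, with $\inf\emptyset=\infty$. For sets, $D$ denotes the infimum over their points. It satisfies the triangle inequality.

**Lemma 4.2.** Let $F_0\subset K$ and $F_1\subset\mathbb R^n$ be closed, and let $t_\epsilon$ be subexponential. Then

$$\limsup_{\epsilon\to0}\ \epsilon\log\sup_{x\in F_0}\mathbb P_x(\tau_{F_1}\le t_\epsilon)\le-D(F_0,F_1).$$

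**Proof.** We may assume that $D(F_0,F_1)>0$. Fix $0<d<D(F_0,F_1)$ and $\eta>0$.

Step 1. Choose finitely many disjoint closed arcs $\Gamma_j$ in the unstable branches, each inside a ball $U_j$ of Lemma 3.2(i). Let $\omega$ be the measure which equals $\beta_j|dg_j|$ on $\Gamma_j$ and vanishes elsewhere. By compactness, as in Theorem 3.1, we can arrange that

$$\mathcal A(E)\le\omega(E)+\eta\qquad\text{for all Borel sets }E\subset\Sigma .$$

For small $\delta$, the closed $\delta$-neighborhood $N_\delta$ of $\Sigma$ has a continuous retraction $\rho$ onto $\Sigma$ such that

$$\rho(x)\in\Gamma_j\quad\Longrightarrow\quad x\in U_j\ \text{ and }\ h(\rho(x))=h(x).$$

To construct $\rho$, project along the level sets of $h$ near the $\Gamma_j$, and use the nearest-point projection away from them. Interpolate with a cutoff function in the coordinate $h$ on the branches.

Fix this $\delta$. By (1a), there is $\mu>0$ such that $f_1$ drops by at least $\mu$ along any solution in $K'$ leading from distance at most $\delta/4$ to distance at least $\delta/2$ from $\Sigma$.

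Cut the $\Gamma_j$ into finitely many arcs of Euclidean length at most $\ell$, called gates. A path crosses a gate if, during some time interval, it stays in $N_\delta$ and $\rho(X)$ runs through the interior of the gate from one end to the other.

Step 2. We claim that, for small $\ell$ and then small $\kappa$, every $\kappa$-path from $F_0$ to $F_1$ crosses gates of total $\omega$-measure at least $d-2\eta$.

Suppose that this fails for a given $\ell$. Then there are $\kappa_\nu$-paths with $\kappa_\nu\to0$ which cross only gates from one fixed family of measure less than $d-2\eta$. Remove the interiors of all other gates from $\Sigma$, and call the remainder $E$. Then $\mathcal A(E)<d-\eta$.

Choose $\delta_\nu\to0$ so slowly that Lemma 2.4 applies to $\delta_\nu$ and $\kappa_\nu$. Consider the maximal time intervals on which the distance from $\Sigma$ exceeds $\delta_\nu$. Call such an interval an excursion if the path leaves $N_\delta$ during it, or if it contains the initial or final time. The finitely many remaining intervals are called sojourns. For large $\nu$, there is at least one sojourn, since otherwise Lemmas 2.3–2.4 give $D(F_0,F_1)=0$.

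During a sojourn, $\rho(X)$ crosses no removed gate. It therefore stays in the union of one component of $E$ and the adjacent gates. Assign this component to the sojourn.

Let $E_1$ be assigned to the first sojourn. Let $E_{l+1}$ be assigned to the sojourn which follows the last sojourn at $E_l$. We obtain distinct components $E_1,\dots,E_M$, the last of which is assigned to the final sojourn. The points of arrival at $E_l$ and of last departure from it are within $\ell+o(1)$ of $E_l$. Each of the $M-1$ connecting excursions lowers $f_1$ by at least $\mu-o(1)$. Since the $E_l$ are disjoint, summation gives

$$(M-1)\mu\le\operatorname{osc}_{K'}f_1+\int_\Sigma|df_1|+CM\ell+o(1).$$

If $C\ell\le\mu/2$, it follows that $M\le M_0$, where $M_0$ does not depend on $\ell$.

Pass to a subsequence along which the $E_l$ are fixed and the initial, final, arrival, and departure points converge. By Lemmas 2.3–2.4, the connecting excursions, and the initial and final ones, yield chains of falls. Join these chains by simple arcs in the $E_l$ and their adjacent gates. The result is a route from $F_0$ to $F_1$ of cost at most $\mathcal A(E)+CM_0\ell$. For small $\ell$, this is less than $d$, a contradiction.

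Step 3. Crossings of different gates do not overlap in time. During a crossing of a gate in $\Gamma_j$, the path stays in $U_j$, and $\beta_jg_j(X)$ changes by the $\omega$-measure of the gate. Apply Lemma 3.2(ii) to each of the finitely many families of gates with measure at least $d-2\eta$, and use (4). Finally, let $\eta\to0$ and $d\uparrow D(F_0,F_1)$. □

Number the stable branches $1,\dots,N$; the proof of Lemma 4.3 shows that there is at least one. By Lemma 2.1(iii), each Pareto-optimal solution lies in the closure of exactly one of them. For each $i$, let $a_i$ be a point of the $i$th stable branch, or a Pareto-optimal end point of it. Slides on stable branches cost nothing, so $D_{ik}=D(a_i,a_k)$ does not depend on these choices.

Each $a_i$ is a strict local minimizer of $\psi_i=\max_l(f_l-f_l(a_i))$. If $a_i$ is Pareto-optimal, the set $\{\psi_i\le0\}$ lies in $\Sigma\cap\{f=f(a_i)\}$, which is finite. If $a_i$ is regular, every nearby point off the branch is strictly dominated by the point of the branch with the same value of $h$, and Lemma 2.1(i) applies.

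Choose small disjoint closed balls $\hat S_i\subset K$ about the $a_i$. We require that $\hat S_i$ meet $\Sigma$ only in the closure of the $i$th stable branch and that $\psi_i\ge2\mu_0>0$ on its boundary. Let $S_i\subset\hat S_i$ be any closed ball about $a_i$ on which $\psi_i\le\mu_0$, and put $S=\bigcup S_i$. Solutions starting in $S_i$ stay in $\hat S_i$ and converge to the closure of the $i$th stable branch. Hence,

$$D(S_i,F)\ge D(a_i,F)\ \text{ if }F\cap\hat S_i=\emptyset,\qquad D(S_i,S_k)=D_{ik}.\tag{6}$$

Let $\zeta$ be the first time of an independent Poisson clock of rate $\epsilon^2$.

**Lemma 4.3.** For every open set $G$,

$$\liminf_{\epsilon\to0}\ \epsilon\log\inf_{x\in S_i}\mathbb P_x(X_\zeta\in G,\ \zeta\le3\epsilon^{-2})\ge-D(a_i,G),\tag{7a}$$

$$\lim_{\epsilon\to0}\ \epsilon\log\inf_{x\in K'}\mathbb P_x(X_\zeta\in S,\ \zeta\le3\epsilon^{-2})=0 .\tag{7b}$$

**Proof.** To leave $\hat S_i$ from $S_i$, the path must raise an objective by $\mu_0$. Each $f_l(X)$ has drift at most $C\epsilon^2$ and quadratic variation at most $C\epsilon^2t$. So, for small $\theta$, the path leaves $\hat S_i$ before time $\theta\epsilon^{-2}$ with probability at most $1/4$. By Lemmas 4.1(i) and 2.1(ii), it comes within $O(\epsilon)$ of the $i$th stable branch by that time with probability at least $1/2$.

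From there, take a short slide to a point of a fixed fine net on the branch. Continue with a fixed route into $G$ whose cost is close to $D(a_i,G)$. We may take its slides to be simple arcs. Split them into regular slides and very short pieces at the end points and turning points. By Lemma 3.1, the path comes within $\epsilon^{1/4}$ of the end of this route by time $2\epsilon^{-2}$, with probability at least $e^{-(D(a_i,G)+\eta)/\epsilon}$.

With probability at least $1/2$, it then stays in $G$ for a fixed short time. The time $\zeta$ falls into this interval with probability at least $c\epsilon^2$. This proves (7a).

Since $R$ is arbitrary, Lemma 4.1(i) also applies to starting points in $K'$. The same argument therefore proves (7b), once we know that falls lead from each $z\in\Sigma$ to the closure of a stable branch.

If $\hat H(z)$ is not positive definite, take $z_\nu\to z$ as in Lemma 2.1(iii). Solutions from $z_\nu$ converge to points of $\Sigma$ which strictly dominate $z$. By Lemma 2.1(i), these points stay away from $z$. Lemma 2.3 gives a chain of falls from $z$ to another point of $\Sigma$. On repeating this step, we never return to the closure of a branch already visited. So we arrive at a point where $\hat H$ is positive definite. □

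Let $\mathcal I$ be a nonempty subset of $\{1,\dots,N\}$. A forest rooted in $\mathcal I$ is a directed graph without cycles in which each vertex outside $\mathcal I$ has one outgoing edge and the vertices of $\mathcal I$ have none. Let $W(\mathcal I)$ be the minimum, over these forests, of the sum of $D_{ik}$ over the edges $i\to k$. Then $W(\{j\})<\infty$ if and only if there is a route from every stable branch to the $j$th. In this case, put

$$\Theta_j=W(\{j\})-\min_kW(\{j,k\}).$$

**Theorem 4.2.** Let Assumptions A and B hold.

(i) Let $\bar x$ be a Pareto-optimal solution in the closure of the $j$th stable branch, and let $p$ be sufficiently small. If $W(\{j\})<\infty$, then

$$\lim_{\epsilon\to0}\ \epsilon\log\mathcal T_\epsilon(\bar x,p)=\Theta_j .$$

Otherwise, $\mathcal T_\epsilon(\bar x,p)\ge e^{c/\epsilon^2}$ for small $\epsilon$.

(ii) Suppose that $W_*=\min_jW(\{j\})$ is finite, and put

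$$\mathcal V(x)=\min_j\big[W(\{j\})+D(a_j,x)\big]-W_* .$$

Then, for all open sets $G$ and closed sets $F$,

$$\liminf_{\epsilon\to0}\epsilon\log\pi_\epsilon(G)\ge-\inf_G\mathcal V,\qquad \limsup_{\epsilon\to0}\epsilon\log\pi_\epsilon(F)\le-\inf_F\mathcal V .$$

**Proof.** Let $\sigma$ be the first time of the Poisson clock at which $X\in S$. By (7b) and Lemma 4.1(ii),

$$\epsilon^{-2}\le\mathbb E_x\sigma\le e^{o(1/\epsilon)},\qquad\text{uniformly on }K.\tag{8}$$

Let $\alpha_\epsilon$ be the infimum in (7b), and put $t_\epsilon=3\epsilon^{-4}/\alpha_\epsilon$. This function is subexponential. Apply (7b) on successive intervals of length $3\epsilon^{-2}$, and use Lemma 2.4 and (4) to control an exit from $K'$. This gives $\mathbb P_x(\sigma>t_\epsilon)\le Ce^{-c/\epsilon^2}$ on $K$. Together with Lemma 4.2, (6), and (7a), we obtain

$$\epsilon\log\mathbb P_x(X_\sigma\in S_k)\to-D_{ik},\qquad\text{uniformly for }x\in S_i,\quad i\ne k.\tag{9}$$

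Call the process observed at the successive clock times in $S$ the induced chain. For each $i$, average its transition probabilities over some probability distribution on $S_i$. We get a stochastic $N\times N$ matrix with positive entries. Let $\mathcal Z(\mathcal I)$ be the sum, over forests rooted in $\mathcal I$, of the products of its entries along the edges. By (9), $\epsilon\log\mathcal Z(\mathcal I)\to-W(\mathcal I)$, whatever distributions are used.

We use two forest formulas for finite chains (Ref. 24; see also Ref. 2, Chapter 6). First, the stationary probability of $i$ is proportional to $\mathcal Z(\{i\})$. Second, for $i,k\ne j$, the expected number of visits to $k$ before reaching $j$, starting from $i$, is at most $\mathcal Z(\{j,k\})/\mathcal Z(\{j\})$, with equality if $i=k$.

(i) The case $W(\{j\})=\infty$ follows from Theorem 4.1(ii). Otherwise, take $a_j=\bar x$ and $S_j=S(\bar x,p)$. Start the induced chain in $S_i$, where $i\ne j$. Its expected occupation measure before reaching $S_j$ is finite by (9). For $k\ne j$, average over the normalized restriction of this measure to $S_k$.

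The masses of the $S_k$ then solve the linear system which determines the expected numbers of visits for the finite chain. So the largest expected number of steps needed to reach $S_j$ is $e^{(\Theta_j+o(1))/\epsilon}$. Let $\hat s$ be the first clock time in $S_j$. By (8),

$$\sup_{x\in K}\mathbb E_x\hat s=e^{(\Theta_j+o(1))/\epsilon}.$$

Clearly, $s_{\bar x,p}\le\hat s$. Conversely, the path hits $S_j$ by time $2\mathcal T_\epsilon$ with probability at least $1/2$. Apply (7a) to the interior of $S_j$, and then Lemma 4.1(ii). This gives $\sup_K\mathbb E_x\hat s\le e^{o(1/\epsilon)}(1+\mathcal T_\epsilon)$. Since $\mathcal T_\epsilon$ is bounded away from zero, (i) follows.

(ii) The restriction of $\pi_\epsilon$ to $S$ is invariant for the induced chain. Kac's formula and the compensation formula for the clock give

$$\pi_\epsilon(F)=\epsilon^2\int_S\mathbb E_x\Big[\int_0^\sigma1_F(X_t)\,dt\Big]\pi_\epsilon(dx).\tag{10}$$

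With $F=\mathbb R^n$ and (8), this yields $\pi_\epsilon(S)=e^{o(1/\epsilon)}$. Averaging over $\pi_\epsilon$ on each $S_i$, we obtain from the first forest formula that

$$\epsilon\log\pi_\epsilon(S_i)\to W_*-W(\{i\}).$$

The lower bound now follows from (7a) and invariance.

For the upper bound, put $F'=F\cup\{|x|\ge R\}$. Routes from $a_i$ stay in $S(0,r)$, so $D(a_i,F')=D(a_i,F)$. If $a_i\in F$, bound the integrand of (10) on $S_i$ by (8). If $a_i\notin F$, choose $\hat S_i$ disjoint from $F'$. For $x\in S_i$, the integrand is then at most

$$\big[\mathbb P_x(\tau_{F'}\le t_\epsilon)+\mathbb P_x(\sigma>t_\epsilon)\big]\sup_{y\in K}\mathbb E_y\sigma .$$

By Lemma 4.2, (6), and (8), its exponential rate is at most $-D(a_i,F)$. Summation over $i$ completes the proof. □

We can now answer the question of Ref. 1 on the choice of $\epsilon$.

**Corollary 4.1.** Let Assumptions A and B hold. Suppose that $W(\{j\})<\infty$ for every stable branch whose closure contains a Pareto-optimal solution; this holds if $\Sigma$ is connected. Let $\Theta$ be the largest of the corresponding $\Theta_j$. Run (SDE) for time $t$ with the constant noise level $\epsilon=a/\log t$, and let $t\to\infty$.

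(i) If $a>\Theta$, then $\inf_{x\in K}\mathbb P_x(\tau^{\rm cov}_p\le t)\to1$ for every $p>0$.

(ii) If $0<a<\Theta$, then $\inf_{x\in K}\mathbb P_x(\tau^{\rm cov}_p\le t)\to0$ for all sufficiently small $p$.

**Proof.** We have $t=e^{a/\epsilon}$. For (i), apply Theorem 4.2(i) and Markov's inequality to a finite $p/2$-net of the Pareto set. For (ii), choose $\bar x$ with $\Theta_j=\Theta$. By Lemma 4.1(ii),

$$\inf_{x\in K}\mathbb P_x(s_{\bar x,p}\le t)\le C(1+t)/\mathcal T_\epsilon(\bar x,p)\to0 .\qquad\square$$

## 5. Example

We show that the order $\exp(C/\epsilon)$ in Theorem 4.1 is attained. Write $x=(u,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and let

$$f_{1,2}(x)=\tfrac12u^2-uy+V(y)+\tfrac12|z|^2\pm10u,\qquad V(y)=\tfrac1{30}\,y^2\big[(y^2-10)^2+5\big].$$

Then

$$V''(y)=(y^2-1)(y^2-7),\qquad V'(1)=68/15\approx4.53,\qquad V'(\sqrt7)=-28\sqrt7/15\approx-4.94 .$$

Assumption A holds, because $x^\top\nabla f_i(x)\to\infty$ as $|x|\to\infty$. The critical set is

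$$\Sigma=\{(V'(y),y,0):\ |V'(y)-y|\le10\}.$$

It is a single arc, since $|V'|<5$ on $[-3,3]$ and $V''>1$ outside this interval. The turning points are $y=\pm1$ and $y=\pm\sqrt7$, where $V'''\ne0$. The $(u,y)$-block of $H$ has columns $(1,-1)$ and $(-1,V'')$, and $\nabla h=(20,0,0)$. So Assumption B holds.

There are three stable branches: the middle one, $|y|<1$, and the two outer ones, $|y|>\sqrt7$. The end points of $\Sigma$ are the unique minimizers of $f_1$ and $f_2$. The origin is the unique minimizer of $\max(f_1,f_2)$, since this maximum is at least $u^2/2+V(y)+|z|^2/2$ for $|y|\le10$, and at least $V(y)-y^2/2>0$ otherwise. Thus the Pareto set meets the closures of all three stable branches, and it is disconnected.

Nonconstant falls from $\Sigma$ start at points with $1\le|y|\le\sqrt7$. They stay in the region $|u|<5$, $|y|<4$, where $q=(0,V'(y)-u,z)$. Falls from the turning points lead from each outer branch to the other, and from the middle branch to both outer branches. These transitions cost nothing.

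Let $y_0\approx2.476$ be the solution of $V'(y_0)=-68/15$ in $(1,\sqrt7)$. Falls from points with $y_0<|y|\le\sqrt7$ end on the outer branches. From $y=y_0$, a fall leads to the turning point $y=-1$ of the middle branch. A cheapest route from an outer branch to the middle one therefore slides from $\sqrt7$ to $y_0$ and then falls. On this slide, $\Lambda=|V''|$ and $|dh|/|\nabla h|=|V''|\,|dy|$. Hence,

$$\Theta=\sqrt2\int_{y_0}^{\sqrt7}\big[(y^2-1)(7-y^2)\big]^{3/2}dy\approx0.99 .$$

For small $p$, Theorem 4.2 gives

$$\mathcal T_\epsilon(0,p)=e^{(\Theta+o(1))/\epsilon},\qquad \pi_\epsilon(S(0,p))=e^{-(\Theta+o(1))/\epsilon}.$$

The method covers this disconnected Pareto set much faster than any Arrhenius law would allow, but it spends an exponentially small fraction of its time near the Pareto-optimal solution $0$. The exponent is the same for every fixed number of variables, because only the unstable eigenvalues enter $\Lambda$.
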